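# Sharp Logarithmic Limits for Bayesian Penalized Empirical Likelihood with Gaussian Power Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Bayesian penalized empirical likelihood allows exponentially many estimating functions, provided that their moments are uniformly bounded. We determine what remains without this bound in a benchmark of Chang, Tang and Zhu. A normal standard deviation $\theta_0$ is estimated from the first $r$ unscaled even moments, with an $L_1$ penalty of level $\nu\in[0,1]$ on the Lagrange multiplier. When $r/\log n\to\kappa$, there are three thresholds: $1/4$, $\kappa_*=3/8+1/(4\pi)$ and $1/2$. For $\kappa<1/4$ and $\nu=0$, Wilks' theorem holds. For $1/4<\kappa<1/2$ and every $\nu$, the log-likelihood ratio at $\theta_0$ has size $n^{1-\beta(\kappa)+o_{\rm p}(1)}$, where the graph of $\beta$ is a rescaled cycloid. For $\nu\ll n^{-1/2}$, the posterior merges with the parametric posterior if $\kappa<\kappa_*$, and lies at distance $n^{-\beta(\kappa)+o_{\rm p}(1)}\gg n^{-1/2}$ below $\theta_0$ if $\kappa_*<\kappa<1/2$. For $\kappa>1/2$ and every vanishing $\nu$, it concentrates at $\theta_0/\sqrt{2\kappa}$ whenever this point is interior to the parameter space.

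## 1 Introduction

Empirical likelihood (EL; Qin and Lawless, 1994; Owen, 2001) turns moment conditions into a function that can be combined with a prior (Lazar, 2003). One hopes that adding conditions brings the resulting posterior closer to that of a full parametric model. This raises the question of how many conditions a sample of size $n$ can support.

The available answers are mostly sufficient growth rates for the number $r$ of conditions. Hjort et al. (2009) and Chen et al. (2009) allow polynomial growth. Shen and Xu (2026) reach $r\ll(n/\log n)^{2/3}$ in Wilks' theorem under uniform sub-Gaussianity. Shi (2016) and Chang et al. (2018) pass beyond $r=n$ by relaxing the constraints or penalizing the Lagrange multiplier.

Chang, Tang and Zhu (2024), hereafter CTZ, combine penalized EL (PEL) with a prior and call the method BPEL. Their Proposition 1 gives the estimation rate $O_{\rm p}(\nu)$, where $\nu$ is the penalty level, and permits $\log r\ll n^{1/3}$. Its hypotheses include their Condition 2, which bounds the moments and covariance eigenvalues of the estimating functions uniformly in $r$. Their numerical work suggests that this condition may be dispensable. In Model I of their supplement, a normal standard deviation is estimated from 50 or 70 even moments, and the penalty is reported to bring the EL posterior much closer to the parametric one.

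Power moments have also been studied in their own right. Kagan and Nagaev (2001) and Angeletti et al. (2011) ask up to which order sample moments are reliable. EL is positive exactly when the sample supports a positive quadrature rule, and sufficient sample sizes for this are given by Hayakawa et al. (2022), Bělík et al. (2026) and Neumayer et al. (2026). In Model I, Theorems 3 and 6 of Hayakawa et al. (2022) give a sufficient sample size of order $r64^r$, which corresponds to $r\approx0.24\log n$. These results do not say where the EL estimator or posterior lies.

We answer that question for Model I, with and without the penalty. Suppose $r/\log n\to\kappa$, put $\kappa_*=3/8+1/(4\pi)\approx0.4546$, and let $\beta=\beta(\kappa)$ be the exponent defined in (4) below.

| Number of moments | Penalty level | Conclusion |
|---|---|---|
| $\kappa<1/4$ | $\nu=0$ | Wilks' theorem holds |
| $1/4<\kappa<1/2$ | $0\le\nu\le1$ | The log ratio at $\theta_0$ has size $n^{1-\beta+o_{\rm p}(1)}$ |
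| $\kappa<\kappa_*$ | $\nu\ll n^{-1/2}$ | BPEL merges with the parametric posterior |
| $\kappa_*<\kappa<1/2$ | $\nu\le n^{-q}$, $q>\beta$ | BPEL lies $n^{-\beta+o_{\rm p}(1)}$ below $\theta_0$ |
| $1/2\le\kappa<\infty$ | $\nu\to0$ | BPEL concentrates at $\theta_0/\sqrt{2\kappa}$, if this point is interior |
| $\kappa=\infty$ | $0<\nu\le1$ | BPEL concentrates at the lower end of the parameter space |

Thus the exponential range of CTZ cannot be extended to all correctly specified models whose estimating functions have finite moments of every order. In their own benchmark the range is logarithmic, and no vanishing penalty improves even its constant. Model I violates their Condition 2, so our results delimit their theorems and do not contradict them.

Han and Phillips (2006) showed that many moments can move the limit of a GMM estimator. To our knowledge, the exponent $\beta$, the threshold $\kappa_*$ and the limit $\theta_0/\sqrt{2\kappa}$ are new. Our main tool is the theory of weighted polynomials of Rakhmanov (1984) and Mhaskar and Saff (1985); see Saff and Totik (1997). We identify the weight that the EL criterion generates, and we determine the sign and size of the bias by an analysis near the largest observation.

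Section 2 specifies the model and the method, and Section 3 gives a finite-sample illustration. The main results are in Section 4 and their scope is discussed in Section 5. All proofs are in the supplementary material that follows the references.

*Notation.* We write $a_n\ll b_n$ if $a_n/b_n\to0$, and abbreviate "with probability approaching one" by w.p.a.1. The relation $a_n=n^{c+o(1)}$ includes the assertion that $a_n>0$ for large $n$. Total variation distance is denoted by $\mathcal D_{\rm TV}$.

## 2 Methodology

### 2.1 Penalized Empirical Likelihood with Power Moments

Let $x_1,\ldots,x_n$ be independent $\mathcal N(0,\theta_0^2)$ variables, where $\theta_0$ is interior to $\Theta=[\theta_L,\theta_U]\subset(0,\infty)$. Model I of CTZ uses $\mathbf g=(g_1,\ldots,g_r)^\top$ with
$$
g_j(x;\theta)=x^{2j}-m_j(\theta),\qquad m_j(\theta)=(2j-1)!!\,\theta^{2j}. \tag{1}
$$
With the $L_1$ penalty, ${\rm PEL}_\nu(\theta)=n^{-n}\exp\{-nF_n(\theta)\}$, where
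$$
F_n(\theta)=\sup_{\boldsymbol\lambda}\bigg[\frac1n\sum_{i=1}^n\log\{1+\boldsymbol\lambda^\top\mathbf g(x_i;\theta)\}-\nu\sum_{j=1}^r|\lambda_j|\bigg]. \tag{2}
$$
The supremum is over all $\boldsymbol\lambda\in\mathbb R^r$ for which the logarithms are defined. In the notation of CTZ this is the choice $\mathcal V=(-1,\infty)$, under which $\nu=0$ gives ordinary EL. A PEL estimator $\hat\theta_n$ is any minimizer of $F_n$ over $\Theta$. One exists because $F_n$ is lower semicontinuous.

### 2.2 The Posterior Distributions

Given a prior density $\pi_0$, the BPEL posterior $\Pi_n^\dagger$ has density
$$
\pi^\dagger(\theta\mid x_1,\ldots,x_n)\propto\pi_0(\theta)\exp\{-nF_n(\theta)\},\qquad\theta\in\Theta. \tag{3}
$$
We compare it with the posterior $\Pi_n^{\rm L}$ under the normal likelihood. Write $\tilde\theta_n=(n^{-1}\sum_ix_i^2)^{1/2}$ for the maximum likelihood estimator.

We say that *BPEL concentrates on* the sets $I_n$ if all minimizers of $F_n$ lie in $I_n$ w.p.a.1 and $\Pi^\dagger_n(I_n)\to1$ in probability. It *concentrates at* a point if it concentrates on every fixed neighborhood of that point.

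## 3 A Finite-Sample Illustration

When $r$ is large, the highest population moment determines the criterion up to a constant.

**Proposition 1.** *Let $0<\nu\le1$. If $m_r(\theta)\ge2\max\{1,\max_ix_i^{2r}\}$, then*
$$
-1-\log2\le F_n(\theta)-\log\{m_r(\theta)/\nu\}\le0 .
$$

Take $(n,r,\theta_0)=(100,50,1)$, one of the settings in Section A.4 of CTZ. With probability above $0.99$ we have $\max_i|x_i|\le4$. Also $m_r(\theta)\ge(2r\theta^2/e)^r\ge20^{50}$ for $\theta\ge3/4$. Proposition 1 then gives $F_n(1)-F_n(3/4)\ge100\log(4/3)-1-\log2>27$, so that
$$
{\rm PEL}_\nu(1)<e^{-2700}\,{\rm PEL}_\nu(3/4)\qquad\text{for every }\nu\in(0,1].
$$
The exact criterion (2) therefore rejects the true value overwhelmingly in this setting. The favorable results of CTZ may reflect a rescaling of the moments or a restricted inner optimization. We have not examined their code.

## 4 Theoretical Analysis

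The following conditions are in force throughout this section.

**Condition 1.** $r\ge1$ and $r/\log n\to\kappa\in[0,\infty]$.

**Condition 2.** The tuning parameter may depend on the data. It satisfies $0\le\nu\le\bar\nu_n$ for a deterministic sequence $\bar\nu_n\le1$.

**Condition 3.** The prior density $\pi_0$ is continuous and positive on $\Theta$.

For $1/4\le\kappa\le1/2$, define $\beta=\beta(\kappa)\in[0,1]$ by
$$
\int_0^\beta\Big(\frac t{1-t}\Big)^{1/2}{\rm d}t=\pi(1-2\kappa), \tag{4}
$$
and put $\beta=1$ for $\kappa<1/4$. The solution of (4) is the rescaled cycloid
$$
\kappa=\frac12-\frac{\phi-\sin\phi}{4\pi},\qquad\beta=\frac{1-\cos\phi}2,\qquad0\le\phi\le\pi .
$$
It decreases from $\beta(1/4)=1$ to $\beta(1/2)=0$, and $\beta(\kappa_*)=1/2$.

### 4.1 Properties of the Penalized Empirical Likelihood Ratio

**Theorem 1.**

(i) *If $\kappa<1/4$ and $\nu=0$, then $\sup_u|\mathbb P\{2nF_n(\theta_0)\le u\}-\mathbb P(\chi_r^2\le u)|\to0$.*

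(ii) *If $1/4<\kappa<1/2$, then $nF_n(\theta_0)=n^{1-\beta+o_{\rm p}(1)}$.*

(iii) *If $1/2<\kappa<\infty$, then $F_n(\theta_0)\ge\log n-1$ w.p.a.1. If also $\nu=0$, then $F_n(\theta_0)=\infty$ w.p.a.1.*

In particular, the sample size at which positive weights can first match $r$ even Gaussian moments is $e^{\{2+o(1)\}r}$, compared with the sufficient order $r64^r$ mentioned above.

The mechanism is as follows. The function $Q=\boldsymbol\lambda^\top\mathbf g$ is a polynomial with mean zero under the model. It can increase (2) by being very negative beyond the largest observation, where no logarithm is evaluated. On the sample it pays a cost of order $\min(Q^2,|Q|)$. Equation (4) gives the degree at which a polynomial costing $n^{-\beta}$ can gain as much outside the sample. The penalty controls $Q$ only near the origin, and it can be evaded with a negligible share of the degree.

### 4.2 Properties of the Estimator and the Posterior Distribution

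**Theorem 2.** *Let $\kappa<1/2$, $\bar\nu_n\to0$ and $\epsilon>0$.*

(i) *For every sequence $M_n\to\infty$, BPEL concentrates on*
$$
\{\theta:|\theta-\theta_0|\le M_n(\nu+n^{-1/2})+n^{-\beta+\epsilon}\}.
$$

(ii) *If $\kappa>\kappa_*$ and $\bar\nu_n\le n^{-q}$ for some $q>\beta$, then BPEL concentrates on*
$$
\{\theta:n^{-\beta-\epsilon}\le\theta_0-\theta\le n^{-\beta+\epsilon}\}.
$$

Part (ii) covers every rule that selects $\nu$ from the interval $[0.05,0.75]\times n^{-1/2}(\log r)^{1/2}$ used by CTZ, including their BIC. The next theorem shows that efficiency survives well beyond the failure of Wilks' theorem for the full ratio.

**Theorem 3.** *If $\kappa<\kappa_*$ and $\bar\nu_n\ll n^{-1/2}$, then $\hat\theta_n=\tilde\theta_n+o_{\rm p}(n^{-1/2})$ and*
$$
\mathcal D_{\rm TV}\big[\Pi_n^\dagger,\ \mathcal N\{\tilde\theta_n,\theta_0^2/(2n)\}\big]\to0\quad\text{in probability}.
$$

These two theorems locate the boundary of the rate in Proposition 1 of CTZ, and the boundary of agreement with the parametric posterior.

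**Corollary 1.** *Let $\kappa<1/2$.*

(i) *Let $\nu=n^{-q}$ with $0<q<1/2$. Then $\hat\theta_n-\theta_0=O_{\rm p}(\nu)$ if $q<\beta$, whereas $|\hat\theta_n-\theta_0|/\nu\to\infty$ in probability if $q>\beta$.*

(ii) *Let $\bar\nu_n\ll n^{-1/2}$. Then $\mathcal D_{\rm TV}(\Pi_n^\dagger,\Pi_n^{\rm L})$ converges in probability to $0$ if $\kappa<\kappa_*$ and to $1$ if $\kappa>\kappa_*$.*

Beyond $\kappa=1/2$, consistency is lost.

**Theorem 4.**

(i) *If $1/2\le\kappa<\infty$, $\bar\nu_n\to0$ and $\theta_0/\sqrt{2\kappa}>\theta_L$, then BPEL concentrates at $\theta_0/\sqrt{2\kappa}$.*

(ii) *If $\kappa=\infty$ and $\nu>0$, then BPEL concentrates at $\theta_L$.*

The first moment condition alone yields the efficient estimator $\tilde\theta_n$. All the losses above are therefore caused by adding valid conditions.

## 5 Discussion

For $\nu=0$, criterion (2) is invariant under nonsingular linear transformations of $\mathbf g$. Our results then apply equally to the orthonormal even Hermite polynomials in $x/\theta$, whose covariance matrix at $\theta_0$ is the identity. Hence the thresholds for ordinary EL are not caused by ill-conditioning.

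For $\nu>0$ the scaling matters, and our results concern the moments as written in (1). Suppose each $g_j$ is divided by its population standard deviation and $\nu\gg(r/n)^{1/2}$. Chebyshev's inequality then puts every sample moment at $\theta_0$ in $[-\nu,\nu]$ w.p.a.1, so $F_n(\theta_0)=0$. The protection offered by the penalty thus depends on a normalization such as Condition 2 of CTZ.

We have not treated the transitions exactly at $\kappa=1/4$ and $\kappa=\kappa_*$, or the rate at $\kappa=1/2$. For $\kappa>\kappa_*$ we locate the posterior but make no claim about its shape around $\hat\theta_n$. A bounded interval $\mathcal V$ would define a different criterion, which we do not analyze.

---

# Supplementary Material

## A Preliminaries

### A.1 Reduction to Polynomials

Put $\ell=\log n$, $y_i=x_i^2/(2\theta_0^2)$ and $s=\theta^2/\theta_0^2$. Let $\mu$ be the empirical measure of the $y_i$. Let $\gamma_s$ be the law on $(0,\infty)$ with density $p_s(y)=(\pi sy)^{-1/2}e^{-y/s}$, so that the $y_i$ have law $\gamma=\gamma_1$. We write $\mu(h)=\int h\,{\rm d}\mu$, and similarly for other measures. Then $\gamma_s(y)=s/2$, and we set $\hat s=2\mu(y)=\tilde\theta_n^2/\theta_0^2$.

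Let $\mathcal P_d$ denote the real polynomials of degree at most $d$. For $R(y)=\sum_jc_jy^j$, put $[R]=\sum_{j\ge1}|c_j|(2\theta_0^2)^{-j}$. With the convention $\log t=-\infty$ for $t\le0$, criterion (2) becomes
$$
F(s)=\sup\big\{\mu(\log(1+Q))-\nu[Q]:\ Q\in\mathcal P_r,\ \gamma_s(Q)=0\big\}. \tag{A.1}
$$
Cauchy's estimates give
$$
[R]\le\max_{|z|=\theta_0^{-2}}|R(z)|. \tag{A.2}
$$

### A.2 A Regular Event

Let $Y=\max_iy_i$, $N(y)=n\gamma((y,\infty))$ and $D(y)=(\gamma-\mu)((y,\infty))$. Let $\mathcal E_K$ be the event that the $y_i$ are distinct and positive, that $|\hat s-1|\le Kn^{-1/2}$, that $K^{-1}\le N(Y)\le K$, and that
$$
n|D(y)|\le KN(y)^{1/2}\log\{e+N(y)\}\quad\text{for all }y\ge0. \tag{A.3}
$$

**Lemma 1.** $\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb P(\mathcal E_K)=1$.

All lemmas are proved in Section I. From now on we fix $K$ and take an arbitrary sequence of samples in $\mathcal E_K$. The tuning parameter, the value $s$ and the polynomials below may also vary arbitrarily with $n$, subject to the stated restrictions. Inequalities are asserted for large $n$. Positive constants $C,c$ may depend on $K$ and on fixed parameters. Since the sequences are arbitrary, the bounds are uniform, and Lemma 1 turns them into statements in probability.

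We have $N(y)\le ne^{-y}$ for all $y$, and $N(y)\sim np_1(y)$ as $y\to\infty$. Hence $\ell-\log\ell\le Y\le\ell$ and $c\le np_1(Y)\le C$. Using (A.3) for $v\le1$ and $Y\le\ell$ for $v>1$, we obtain
$$
|D(\ell v)|\le C\ell\,n^{-\max\{(1+v)/2,\,v\}},\qquad v\ge0. \tag{A.4}
$$
There is also a constant $t_0$ such that
$$
\mu(I)\ge\gamma(I)/2 \tag{A.5}
$$
for every interval $I\subset[0,\ell-\sqrt\ell]$ of length $1/\ell$, and for every unit interval $I\subset[0,Y-t_0]$. To see this, let $y$ be the left endpoint of $I$. In the first case, $\gamma(I)\ge c\ell^{-3/2}e^{-y}$, while $|D|\le C\ell e^{-\sqrt\ell/2}e^{-y}$ on the closure of $I$. In the second case, $n\gamma(I)\ge(1-e^{-1})N(y)$ and $N(y)\ge e^{t_0}/K$, so (A.3) suffices.

For continuous, piecewise smooth $h$ whose derivative has polynomial growth,
$$
(\gamma-\mu)(h)=\int_0^\infty h'(y)D(y)\,{\rm d}y. \tag{A.6}
$$
We bound integrals by the following elementary rule. If $\varphi$ is continuous on $[0,\infty)$ and $\varphi(v)\le-cv$ for large $v$, then
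$$
\int_0^\infty(1+v^{-1/2})\,n^{\varphi(v)+o(1)(1+v)}\,{\rm d}v\le n^{\max\varphi+o(1)}. \tag{A.7}
$$

### A.3 Weighted Polynomials

A *field* is a continuous, convex, piecewise linear function $V$ on $[0,\infty)$ with finitely many slopes, all positive. Define
$$
\|R\|_V=\max_{0\le v\le1}|R(\ell v)|n^{-V(v)},\qquad
\tau_V(a)=\frac a\pi\int_0^1V'(at)\Big(\frac t{1-t}\Big)^{1/2}{\rm d}t .
$$
The function $\tau_V$ is continuous, strictly increasing, linear near zero, and smooth away from the kinks of $V$. Its inverse is the Mhaskar–Rakhmanov–Saff number. If $V(v)=v/s$, then $\tau_V(a)=a/(2s)$.

Let $H_a(z)=\log|w+(w^2-1)^{1/2}|\ge0$, with $w=2z/a-1$, be the Green function of $\mathbb C\setminus[0,a]$. It vanishes on $[0,a]$. Following Buyarov and Rakhmanov (1999), set
$$
G_a(z)=V(0)+\int_0^aH_t(z)\,{\rm d}\tau_V(t).
$$
The next three lemmas are versions of classical facts, stated in the forms that we need.

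**Lemma 2.** *Let $V$ be a field and $a>0$.*

(i) *$G_a$ is uniformly continuous on $\mathbb C$ and harmonic off $[0,a]$, and $G_a(z)=\tau_V(a)\log|z|+O(1)$ at infinity. Moreover, $G_a=V$ on $[0,a]$ and $G_a<V$ on $(a,\infty)$.*

(ii) *If $V$ is linear near $1$, then $G_1(z)=V(1)+V'(1)\,{\rm Re}(z-1)+o(|z-1|)$ as $z\to1$ in $\mathbb C$.*

(iii) *Let $a\le1$ and $d\ge\tau_V(a)$. If $\deg R\le\{d+o(1)\}\ell$ and $\|R\|_V\le n^{o(1)}$, then, uniformly in $z\in\mathbb C$,*
$$
|R(\ell z)|+|R'(\ell z)|\le n^{G_a(z)+\{d-\tau_V(a)\}H_a(z)+o(1)\log(2+|z|)} .
$$

**Lemma 3.** *Let $V$ be a field and $\deg R=O(\ell)$. If the Lebesgue measure of $E\subset[0,1]$ tends to one, then*
$$
\|R\|_V\le n^{o(1)}\sup_{v\in E}|R(\ell v)|n^{-V(v)}.
$$
*Furthermore, there is an interval $I\subset[0,\ell-\sqrt\ell]$ of length $1/\ell$ on which $|R(y)|\ge n^{V(y/\ell)-o(1)}\|R\|_V$.*

**Lemma 4.** *Let $V$ be a field with $\tau_V(1)<\kappa<\infty$. There are constants $u>1$ and $c>0$, and polynomials $R\in\mathcal P_r$, such that $R\ge0$ on $[0,\ell]$, $R\le0$ on $[\ell,\infty)$, and*
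$$
\|R\|_V\le1,\qquad[R]\le n^{-1},\qquad R\le-n^{V(u)+c}\ \text{ on }[u\ell,\infty).
$$

The fields generated by the EL criterion are
$$
V_b(v)=\max\{(v-b)/2,\ v-b\},\qquad0<b<1 .
$$
Write $\|\cdot\|_b$ for $\|\cdot\|_{V_b}$ and put $\Psi(t)=\min(t^2,|t|)$. Then $\Psi(n^{V_b(v)})=n^{v-b}$, and
$$
\tau_{V_b}(1)=\frac12-\frac1{2\pi}\int_0^b\Big(\frac t{1-t}\Big)^{1/2}{\rm d}t .
$$
For $\kappa<1/2$, it follows from (4) that $\tau_{V_b}(1)-\kappa$ has the sign of $\beta-b$.

**Lemma 5.** *Let $\kappa<1/2$, $b\in(0,1)$, $b\le\beta$ and $s\to1$. If $R\in\mathcal P_{r+1}$ and $\|R\|_b\le n^{o(1)}$, then*
$$
[R]+\gamma_s(|R|)\le n^{-b/2+o(1)},\qquad|(\gamma_s-\gamma)(R)|\le|s-1|\,n^{-b/2+o(1)} .
$$
*For every $\delta>0$ there is $c>0$ such that $\int_{|y-\ell|\ge\delta\ell}|R'D|\,{\rm d}y\le n^{-b-c}$. If $b<\beta$, this also holds with $\delta=0$.*

### A.4 Two Localization Rules

The prior density of $s$ is bounded above and away from zero. This gives two rules.

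**(L1)** Suppose $F$ is bounded on an interval $J$ of length at least $1/n$, and $\inf_{s\notin I}F(s)\ge\sup_JF+n^{-1+c}$. Then all minimizers lie in $I$, and the posterior mass outside $I$ is at most $Cn\exp(-n^c)$.

**(L2)** Suppose $F'\ge mn^{-1/2}>0$ on $[s_1,s_2]$. Then $(s_1,s_2]$ contains no minimizer, and $[s_1+n^{-1/2},s_2]$ has posterior mass at most $Ce^{-m}$. Indeed, $e^{-nF(s)}\le e^{-m}e^{-nF(s-n^{-1/2})}$ on that interval. The mirror-image statement holds for negative derivatives.

## B Proof of Proposition 1

The sequence $m_j=m_j(\theta)$ is log-convex and $m_0=1\le m_r$, so $m_j\le m_r$ for $j\le r$. The hypothesis therefore gives $|g_j(x_i;\theta)|\le m_r$ and $g_r(x_i;\theta)\le-m_r/2$. The first bound yields
$$
F_n(\theta)\le\max_{t\ge0}\{\log(1+tm_r)-\nu t\}=\log(m_r/\nu)-1+\nu/m_r\le\log(m_r/\nu).
$$
Taking $\lambda_r=-1/\nu$ and all other coordinates zero yields $F_n(\theta)\ge\log\{m_r/(2\nu)\}-1$. $\square$

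The bound $m_r(\theta)\ge(2r\theta^2/e)^r$ used in Section 3 follows from $\log(2j-1)\ge\int_{j-1}^j\log(2t)\,{\rm d}t$.

## C Proof of Theorem 1

The following proposition is the core of the paper. It is proved in Section E.

**Proposition 2.** *Let $\kappa<1/2$.*

(i) *Fix $0<b<b'<\beta$. For $|s-1|\le n^{-b'/2}$, the supremum in (A.1) is attained at a unique $Q_s$, and $\|Q_s\|_b\le1$ and $F(s)\le n^{-b}$. On this interval $F$ is continuously differentiable and, uniformly,*
$$
F'(s)=\{\tfrac12+o(1)\}\{s-\hat s+O(\nu)+B(s)\},
$$
*where the function $B$, defined in (E.4), satisfies $|B(s)|\le n^{-b}$.*

(ii) *If $\kappa>1/4$ and $|s-1|\le n^{-\beta/2-\epsilon}$ for a fixed $\epsilon>0$, then $F(s)=n^{-\beta+o(1)}$.*

(iii) *If in addition $\nu\le n^{-\beta/2-\epsilon}$, then $B(s)=n^{-\beta+o(1)}$. In particular, $B(s)>0$.*

Part (ii) of Theorem 1 is Proposition 2(ii) with $s=1$.

*Part (i).* Take $V(v)=v/2$ and $a\in(4\kappa,1)$, so that $\tau_V(a)>\kappa$. Let $R\in\mathcal P_r$ satisfy $\gamma(R^2)=1$. Integrating $R^2$ over the interval of Lemma 3 shows that $\|R\|_V\le n^{o(1)}$. Since $2G_a(v)<\max\{(1+v)/2,v\}$ for all $v\ge0$, Lemma 2, (A.4), (A.6) and (A.7) give
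$$
\max_{[0,\ell]}|R|\le n^{1/2-c},\qquad\gamma(R^21_{y>\ell})\le n^{-c},\qquad|\mu(R^2)-1|\le n^{-c}. \tag{C.1}
$$

The rest is the usual quadratic expansion, as in Hjort et al. (2009). Let $\mathbf h$ be the vector formed by an $L^2(\gamma)$-orthonormal basis of $\{R\in\mathcal P_r:\gamma(R)=0\}$, and put $\mathbf Z=n^{1/2}\mu(\mathbf h)$. Since $\mathbb E|\mathbf Z|^2=r$, we have $|\mathbf Z|\le\ell$ w.p.a.1. For $|\mathbf u|\le3\ell$, (C.1) gives
$$
n\mu\big(\log(1+n^{-1/2}\mathbf u^\top\mathbf h)\big)=\mathbf u^\top\mathbf Z-|\mathbf u|^2/2+O(\ell^3n^{-c}).
$$
The left side is concave, vanishes at zero, and is negative for $|\mathbf u|=3\ell$. Hence $2nF(1)=|\mathbf Z|^2+o_{\rm p}(1)$.

By (C.1) and the Cauchy–Schwarz inequality, the vector $\mathbf h1_{y\le\ell}$ has norm at most $n^{1/2-c}$ and mean of norm at most $n^{-(1+c)/2}$. Its covariance matrix is within $2n^{-c}$ of the identity in operator norm. Let $\mathbf S$ be the standardized sum of these truncated vectors. Since $Y\le\ell$ w.p.a.1, we have $|\mathbf Z|^2=|\mathbf S|^2+o_{\rm p}(1)$.

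For independent copies of a standardized vector $\mathbf X\in\mathbb R^r$, Bentkus (2003) bounds the error of normal approximation over convex sets by $Cr^{1/4}n^{-1/2}\mathbb E|\mathbf X|^3$, with $C$ absolute. Here this bound is $O(r^{5/4}n^{-c})=o(1)$. The $\chi^2_r$ distribution functions are uniformly equicontinuous, so part (i) follows.

*Part (iii).* We prove more generally that, for $0<\kappa<\infty$ and fixed $s_1>1/(2\kappa)$,
$$
\inf_{s\ge s_1}F(s)\ge\ell-1,\quad\text{and this infimum is infinite if }\nu=0. \tag{C.2}
$$
Take $R$ from Lemma 4 with $V(v)=v/s_1$. Then $\gamma_{s_1}(R)\le C\sqrt\ell-n^{c-o(1)}\le-n^{c/2}$. For $s\ge s_1$, the ratio $p_s/p_{s_1}$ is nondecreasing and at least $(s_1/s)^{1/2}$. Since $R$ changes from nonnegative to nonpositive at $\ell$,
$$
\gamma_s(R)\le\frac{p_s(\ell)}{p_{s_1}(\ell)}\,\gamma_{s_1}(R)\le-1 .
$$
For $t>0$, the polynomial $Q=t\{R-\gamma_s(R)\}$ is at least $t$ at every observation. Thus $F(s)\ge\log(1+t)-\nu t/n$. Take $t=n$, or let $t\to\infty$ if $\nu=0$. This proves (C.2), and part (iii) is the case $s_1=1$. $\square$

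## D Proof of Theorem 2

We start with a global lower bound. Use $Q=t(y-s/2)$ in (A.1), where $|t|\le1/(2\ell)$ and $t$ has the sign of $\hat s-s$. Then $|Q|\le1/2$ on the sample, so $\log(1+Q)\ge Q-Q^2$ there. Also $\mu(y^2)\le C$ by (A.4) and (A.6). Hence $F(s)\ge|t|(|s-\hat s|-\nu/\theta_0^2)/2-Ct^2$. Optimizing over $t$ gives
$$
F(s)\ge c\,\ell^{-1}\big(|s-\hat s|-\nu/\theta_0^2\big)_+^2. \tag{D.1}
$$

Fix $0<b<b_1<b_2<\beta$ and put
$$
W=\big\{s:|s-1|\le\max(3\nu/\theta_0^2,\ n^{-b_1/2})\big\}.
$$
By (D.1), $F\ge c\ell^{-1}n^{-b_1}$ outside $W$. By Proposition 2(i), $F\le n^{-b_2}$ for $|s-1|\le n^{-1/2}$. Rule (L1) shows that BPEL concentrates on $W$.

*Part (i).* If $3\nu/\theta_0^2\ge n^{-b_1/2}$, the claim already follows. Otherwise Proposition 2(i) applies on $W$. Put $\Delta=\nu+n^{-1/2}+n^{-b}$. For a large constant $C_1$,
$$
{\rm sgn}(s-1)F'(s)\ge|s-1|/4\qquad\text{if }s\in W\text{ and }|s-1|\ge C_1\Delta .
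$$
By (L2), all minimizers satisfy $|s-1|\le C_1\Delta$, and
$$
\Pi_n^\dagger\{|s-1|\ge(M+1)\Delta\}\le Ce^{-M/4}+o(1)\qquad\text{for all }M\ge C_1. \tag{D.2}
$$
Choose $b>\beta-\epsilon$ and let $M\to\infty$ slowly enough.

*Part (ii).* Here $0<\beta<1/2$, and we may assume $\epsilon<\min(\beta/4,\,q-\beta,\,1/2-\beta)$. By part (i), BPEL concentrates on $W'=\{s:|s-1|\le n^{-\beta+\epsilon/2}\}$. Proposition 2(iii) applies uniformly on $W'$. For $s\in W'$ with $s\ge1-n^{-\beta-\epsilon/2}$, it gives
$$
F'(s)\ge n^{-\beta-o(1)}\gg n^{-1/2}.
$$
By (L2), BPEL concentrates on $\{s:n^{-\beta-\epsilon/2}/2\le1-s\le n^{-\beta+\epsilon/2}\}$. Since $\theta_0-\theta\sim\theta_0(1-s)/2$, the claim follows. $\square$

## E Proof of Proposition 2

### E.1 Proof of Part (i)

Lemma 5 and (A.6) show that
$$
|(\gamma_s-\mu)(R)|\le n^{-b-c}\qquad\text{if }R\in\mathcal P_{r+1}\text{ and }\|R\|_b\le n^{o(1)}. \tag{E.1}
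$$
Since $\log(1+t)\le t-\Psi(t)/4$, the objective in (A.1) is at most
$$
(\mu-\gamma_s)(Q)-\mu(\Psi(Q))/4 .
$$
Suppose $\|Q\|_b=1$. On the interval $I$ of Lemma 3 we have $\Psi(Q(y))\ge n^{-b-o(1)}e^y$. By (A.5), $\mu(\Psi(Q))\ge n^{-b-o(1)}$, so the objective is negative by (E.1).

The objective is concave and vanishes at $Q=0$, so it is negative whenever $\|Q\|_b\ge1$. It is upper semicontinuous, and it is strictly concave where finite because there are more than $r$ distinct observations. It therefore has a unique maximizer $Q=Q_s$, with $\|Q\|_b\le1$. By (E.1), $F(s)\le(\mu-\gamma_s)(Q)\le n^{-b}$.

Put $w=1/(1+Q)$ on the sample. For any polynomial $R$, define
$$
L(R)=\gamma_s(R)-\mu(wR)=(\gamma_s-\mu)(R)+\mu(wQR). \tag{E.2}
$$
Perturbing $Q$ in the directions $\pm Q$ gives $\mu(wQ)=\nu[Q]$. Hence $\mu(w)=1-\nu[Q]$, where $[Q]=o(1)$ by Lemma 5. For $R\in\mathcal P_r$, perturbing in the directions $\pm\{R-\gamma_s(R)\}$ gives $|\mu(wR)-\mu(w)\gamma_s(R)|\le\nu[R]$. Therefore
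$$
|L(R)|\le\nu\{[R]+|\gamma_s(R)|\}\qquad\text{for }R\in\mathcal P_r. \tag{E.3}
$$

For fixed $n$, the maximizing multipliers in (2) are unique and bounded, hence continuous in $s$. The envelope theorem then shows that $F$ is continuously differentiable, with
$$
F'(s)=-\mu(w)\,\partial_t\gamma_t(Q)\big|_{t=s}=-\mu(w)s^{-2}\gamma_s(yQ).
$$
The last equality uses $\gamma_s(Q)=0$. Applying (E.2) to $yQ$ and to $y$ gives
$$
\gamma_s(yQ)=L(yQ)+\mu(wQy)=L(yQ)+L(y)-(s-\hat s)/2 .
$$
Since $L(y)=O(\nu)$ by (E.3), the formula for $F'$ holds with
$$
B(s)=-2L(yQ). \tag{E.4}
$$
Finally, $L(yQ)=(\gamma_s-\mu)(yQ)+\mu(ywQ^2)$, and
$$
0\le\mu(ywQ^2)\le\ell\,\{\mu(Q)-\mu(wQ)\}\le\ell\,(\mu-\gamma_s)(Q).
$$
Thus $|B(s)|\le n^{-b}$ by (E.1). $\square$

### E.2 Proof of Part (ii)

The upper bound follows from part (i) on letting $b\uparrow\beta$.

For the lower bound, fix $b$ with $\beta<b<\min(1,\beta+2\epsilon)$, and take $R$ from Lemma 4 with $V=V_b$. Integration over $[u\ell,u\ell+1]$ shows that $-\gamma_s(R1_{y>\ell})\ge n^{-b+c-o(1)}$. After multiplying $R$ by a number in $(0,1]$, we may assume
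$$
-\gamma_s(R1_{y>\ell})=n^{-b+c'},\qquad c'=\min(b,c)/2 .
$$

Put $R_0=R1_{y\le\ell}$, which is continuous because $R(\ell)=0$. Lemma 2(iii) with $a=1$ and $d=\kappa$ gives $|R(\ell v)|+|R'(\ell v)|\le n^{V_b(v)+o(1)}$ for $v\in[0,1]$. On this range, $V_b(v)-v\le-b/2$ and $V_b(v)-(1+v)/2\le-b$. Moreover, $|s-1|\le n^{-b/2}$ and $|p_s-p_1|\le C\ell|s-1|p_1$ on $[0,\ell]$. With (A.4) and (A.6), these facts give
$$
\gamma_s(R_0)\le n^{-b/2+o(1)},\qquad|(\gamma_s-\mu)(R_0)|\le n^{-b+o(1)} .
$$
Also $\mu(e^y)\le1+\int_0^\ell e^y\{e^{-y}+|D(y)|\}\,{\rm d}y\le C\ell^2$, so $\mu(\Psi(R))\le n^{-b}\mu(e^y)\le n^{-b+o(1)}$.

Since $\gamma_s(R)\to0$, the polynomial $Q=(1+R)/\{1+\gamma_s(R)\}-1$ is admissible in (A.1), and $[Q]\le2/n$. Using $\log(1+t)\ge t-\Psi(t)$ for $t\ge0$, we get
$$
F(s)\ge\mu(R_0)-\mu(\Psi(R))-\gamma_s(R)-2/n\ge n^{-b+c'}-n^{-b+o(1)}\ge n^{-b}.
$$
Let $b\downarrow\beta$. $\square$

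### E.3 Proof of Part (iii)

Only the lower bound on $B(s)$ remains. The difficulty is that the largest observations contribute noise of the same polynomial order as $B(s)$. We separate the two by showing that the relevant polynomial, once weighted, varies slowly near $Y$.

Write $Q=Q_s$. Part (i) holds for every $b<\beta$, so $\|Q\|_\beta\le n^{o(1)}$.

*Step 1: $Q$ reaches its envelope near $Y$.* We have $F(s)\le(\mu-\gamma_s)(Q)$. Part (ii), Lemma 5 and (A.6) therefore give, for each fixed $\delta\in(0,1)$,
$$
\int_{|y-\ell|\le\delta\ell}|Q'D|\,{\rm d}y\ge n^{-\beta-o(1)} .
$$
Let $y_0$ maximize $|Q|$ on $[0,Y-1]$. Bernstein's lemma (Ransford, 1995) states that $|Q(z)|\le|Q(y_0)|\exp\{rH_{Y-1}(z)\}$ on $\mathbb C$. With Cauchy's estimate, it gives $|Q'|\le|Q(y_0)|n^{C\sqrt\delta}$ on the range of integration, where $C$ does not depend on $\delta$. On that range $|D|\le n^{-1+\delta}$. Letting $\delta\downarrow0$ yields
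$$
|Q(y_0)|\ge n^{1-\beta-o(1)}. \tag{E.5}
$$
Since $V_\beta$ is strictly increasing and $V_\beta(1)=1-\beta$, we also have $y_0=Y-o(\ell)$.

*Step 2: correcting the sign beyond $Y$.* This step is a quantitative form of the sign-change argument for Chebyshev systems (Karlin and Studden, 1966). Let $(\xi_j,\zeta_j)$, $j=1,\ldots,m$, be the components of $\{y>Y:Q(y)<0\}$ in increasing order. We allow $m=0$ and $\zeta_m=\infty$. Put
$$
\rho(y)=\prod_{j=1}^m\frac{1-y/\xi_j}{1-y/\zeta_j},\qquad R=\rho\,Q .
$$
The finite $\zeta_j$ are distinct zeros of $Q$, so $R$ is a polynomial. By construction $R\ge0$ on $[Y,\infty)$. The interlacing $Y\le\xi_1<\zeta_1\le\xi_2<\cdots$ gives
$$
1-y/Y\le\rho(y)\le1\qquad\text{for }0\le y\le Y. \tag{E.6}
$$

As $y\to\infty$, we have $\rho(y)=-\alpha y+O(1)$. Here $\alpha=\xi_1^{-1}\prod_{j<m}(\zeta_j/\xi_{j+1})$ if there is an unbounded component, and $\alpha=0$ otherwise. Consequently
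$$
R+\alpha yQ\in\mathcal P_r,\qquad0\le\alpha\le1. \tag{E.7}
$$
By (E.6) and Lemma 3 with $E=[0,Y/\ell]$, we have $\|R\|_\beta\le n^{o(1)}$. By (E.5) and (E.6), $|R(y_0)|\ge n^{1-\beta-o(1)}$.

Identity (E.2) now reads
$$
L(R)=(\gamma_s-\gamma)(R)+T_1+T_2, \tag{E.8}
$$
where
$$
T_1=(\gamma-\mu)(R1_{y\le Y}),\qquad T_2=\mu(wQR)+\gamma(R1_{y>Y}).
$$
Both integrands in $T_2$ are nonnegative.

*Step 3: slow variation.* Define the entire function
$$
f(z)=R(z)\exp\{-(z-Y)-(z-Y)^2/\ell\},\qquad A=\max_{\beta\ell\le y\le2\ell}|f(y)|.
$$
Apply Lemma 2 with $V=V_\beta$, $a=1$ and $d=\kappa=\tau_V(1)$. It gives $|f(\ell v)|\le n^{1-\beta-(v-1)^2+o(1)}$ for $\beta\le v\le2$. On the other hand, $|f(y_0)|\ge n^{1-\beta-o(1)}$. Hence
$$
A=n^{1-\beta+o(1)},\quad\text{and }A\text{ is attained at a point }y_*=Y+o(\ell). \tag{E.9}
$$

We claim that for every $\eta>0$ there is $\delta\in(0,1/4]$ such that
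$$
|f'(y)|\le\eta A\qquad\text{for real }y\text{ with }|y-Y|\le\delta\ell. \tag{E.10}
$$
By Lemma 2(ii), $G_1(z)={\rm Re}\,z-\beta+o(|z-1|)$. The linear term is cancelled by the factor $e^{-(z-Y)}$ in $f$. For sufficiently small $\delta$, Lemma 2(iii) and (E.9) therefore give $|f|\le Ae^{\eta\delta\ell/6}$ on the disc $|z-Y|\le2\delta\ell$. On the real diameter of this disc, $|f|\le A$.

Fix $y$ as in (E.10), and consider the upper and lower half-discs with center $y$ and radius $\delta\ell$. In each, the harmonic measure of the semicircle at $z$ is at most
$$
\frac4\pi\arctan\frac{|z-y|}{\delta\ell}\le\frac{2|z-y|}{\delta\ell}.
$$
The maximum principle for $\log|f|$ gives $|f(z)|\le Ae^{\eta|z-y|/3}$ there. Cauchy's estimate on the circle of radius $3/\eta$ about $y$ proves (E.10).

*Step 4: $|T_1|\le CA/n$.* Integration by parts gives
$$
T_1=\int_0^YR'D\,{\rm d}y-R(Y)D(Y),
$$
and $|R(Y)D(Y)|\le KA/n$. Take $\eta=1$ in (E.10). For $0\le t\le\delta\ell$ we have $R(Y-t)=f(Y-t)e^{-t+t^2/\ell}$, so $|R'(Y-t)|\le2Ae^{-3t/4}$. On the same range $N(Y-t)\le Ce^t$, so (A.3) gives $|D(Y-t)|\le Cn^{-1}(1+t)e^{t/2}$. This range contributes at most $CA/n$ to the integral. By Lemma 5 and (E.9), the rest contributes at most $n^{-\beta-c}\le A/n$.

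*Step 5: $nT_2/A\to\infty$.* Fix $\eta>0$ and let $J$ be the interval of length $1/\eta$ centered at $y_*$. By (E.9) and (E.10), $|f|\ge A/2$ on $J$. Therefore
$$
|R(y)|\ge(A/2)e^{y-Y}\qquad\text{for }y\in J.
$$
On $J$ we also have $e^{y-Y}p_1(y)\ge p_1(Y)/2\ge c/n$. Each unit interval $I\subset J$ thus satisfies $\gamma(I)\inf_I|R|\ge cA/n$, with $c$ independent of $\eta$.

If $I\subset(Y,\infty)$, it contributes at least $cA/n$ to the second term of $T_2$. If $I\subset[0,Y-t_0]$, then $|Q|\ge|R|\ge n^{1-\beta-o(1)}\ge1$ on $I$. Since $Q>-1$ at the observations, those in $I$ have $Q\ge1$ and $wQR\ge|R|/2$. By (A.5), $I$ contributes at least $cA/(4n)$ to the first term of $T_2$.

The interval $J$ contains at least $1/\eta-t_0-3$ disjoint unit intervals of these two kinds. Since $\eta$ is arbitrary, $nT_2/A\to\infty$.

*Step 6: conclusion.* By Lemma 5, (E.3), (E.7) and the assumptions on $s$ and $\nu$,
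$$
|(\gamma_s-\gamma)(R)|+|L(R+\alpha yQ)|\le n^{-\beta-\epsilon+o(1)}=o(A/n).
$$
Together with (E.8) and Steps 4 and 5, this gives
$$
\alpha B(s)/2=L(R)-L(R+\alpha yQ)\ge A/n .
$$
Since $0\le\alpha\le1$, we conclude that $B(s)\ge A/n=n^{-\beta+o(1)}$. $\square$

## F Proof of Theorem 3

Here $\beta>1/2$, so we may take $b>1/2$ in Section D. Then $\Delta\sim n^{-1/2}$, and (D.2) shows that the posterior laws of $n^{1/2}(s-\hat s)$ are tight. Uniformly on $W$,
$$
F'(s)=\{\tfrac12+o(1)\}\{s-\hat s+o(n^{-1/2})\}.
$$
Hence every minimizer is $\hat s+o(n^{-1/2})$. Integrating the display gives
$$
n\{F_n(\tilde\theta_n+n^{-1/2}t)-F_n(\tilde\theta_n)\}\to t^2/\theta_0^2
$$
uniformly for bounded $t$. By tightness and Condition 3, the posterior density of $t=n^{1/2}(\theta-\tilde\theta_n)$ converges in $L^1$ to that of $\mathcal N(0,\theta_0^2/2)$. $\square$

## G Proof of Corollary 1

If $q<\beta$, apply Theorem 2(i) with $\epsilon<\beta-q$ and arbitrary $M_n\to\infty$. If $\beta<q<1/2$, then $\kappa>\kappa_*$, and Theorem 2(ii) applies with $\epsilon<q-\beta$. This proves (i).

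By the parametric Bernstein–von Mises theorem, $\Pi_n^{\rm L}$ merges in total variation with $\mathcal N\{\tilde\theta_n,\theta_0^2/(2n)\}$. Part (ii) follows from Theorem 3 when $\kappa<\kappa_*$, and from Theorem 2(ii) with $\epsilon<1/2-\beta$ when $\kappa>\kappa_*$. $\square$

## H Proof of Theorem 4

*Part (i).* Put $s_*=1/(2\kappa)\le1$. Fix $s_3<s_2<s_*<s_1$ in the interior of the parameter range. The function $\mathcal K(s)=(\log s+1/s-1)/2$ is strictly decreasing on $(0,1]$. By (C.2), $F\to\infty$ uniformly on $s\ge s_1$. In view of (L1), it suffices to prove
$$
\limsup_{n\to\infty}\ \sup_{|s-s_2|\le1/n}F(s)\le\mathcal K(s_2),\qquad
\liminf_{n\to\infty}\ \inf_{s\le s_3}F(s)\ge\mathcal K(s_3). \tag{H.1}
$$

For the first inequality, take $V(v)=v/s_2$ and $a=2\kappa s_2<1$, so that $\tau_V(a)=\kappa$. Let $|s-s_2|\le1/n$, and let $P\in\mathcal P_r$ be positive on the sample with $\gamma_s(P)=1$. Put
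$$
\omega(y)=p_s(y)/p_1(y)=s^{-1/2}e^{(1-1/s)y},\qquad\eta=\mu(\omega P).
$$
Restricting this average to the interval of Lemma 3 and using (A.5), we obtain $\|P\|_V\le n^{o(1)}\eta$.

The function $G_a(v)-V(v)-(1-v)_+/2$ is negative on $[0,\infty)$ and decreases linearly at infinity. Lemma 2 applied to $P/\eta$, together with (A.4), (A.6) and (A.7), gives
$$
|\eta-1|=|(\mu-\gamma)(\omega P)|\le\eta\,n^{-c}.
$$
Thus $\eta\to1$ uniformly in $P$. By Jensen's inequality,
$$
\mu(\log P)\le\log\eta-\mu(\log\omega)=\mathcal K(s_2)+o(1).
$$
The penalty is nonnegative, so the first inequality in (H.1) follows.

For the second, fix $k$ and put $P_k(y)=\sum_{j=0}^k\{(1/s_3-1)y\}^j/j!$. This polynomial is nondecreasing on $[0,\infty)$. For $s\le s_3$,
$$
1\le\gamma_s(P_k)\le\gamma_{s_3}\big(e^{(1/s_3-1)y}\big)=s_3^{-1/2}.
$$
Taking $Q=P_k/\gamma_s(P_k)-1$ in (A.1) gives
$$
F(s)\ge\mu(\log P_k)+\tfrac12\log s_3-\nu[P_k].
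$$
As $n\to\infty$, we have $\nu[P_k]\to0$, and $\mu(\log P_k)\to\gamma(\log P_k)$ by (A.4) and (A.6). As $k\to\infty$, $\gamma(\log P_k)$ increases to $(1/s_3-1)/2$. This proves (H.1).

*Part (ii).* We have $\max_ix_i^2\le2\theta_0^2\ell$ and $m_r(\theta)\ge(2r\theta_L^2/e)^r$. Since $r/\ell\to\infty$, Proposition 1 applies at every $\theta\in\Theta$. Hence
$$
F_n(\theta)-F_n(\theta')\ge2r\log(\theta/\theta')-1-\log2 .
$$
The right side tends to infinity uniformly over $\theta\ge\theta_L+\epsilon$ and $\theta'\le\theta_L+\epsilon/2$. Rule (L1) completes the proof. $\square$

## I Proofs of Auxiliary Lemmas

### I.1 Proof of Lemma 1

The central limit theorem handles $\hat s$. The variables $U_i=\gamma((y_i,\infty))$ are uniform, so $N(Y)=n\min_iU_i$ has a standard exponential limit.

Put $Z(t)=\#\{i:U_i\le t\}-nt$. Then $-nD(y)$ is the left limit of $Z$ at $N(y)/n$. Doob's inequality for the martingale $Z(t)/(1-t)$, together with symmetry about $1/2$, gives $\mathbb E\sup_{t\le u}Z(t)^2\le Cnu$ for $u\le1$. Therefore
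$$
\mathbb P\Big\{\sup_{nt\le2^j}|Z(t)|>K'j2^{j/2}\text{ for some }j\ge1\Big\}\le C/K'^2 .
$$
Outside this event, (A.3) holds wherever $N(y)\ge1/K'$, with $K$ depending only on $K'$. If $N(y)<1/K'\le N(Y)$, then $nD(y)=N(y)$, and (A.3) holds again. Let $K'\to\infty$. $\square$

### I.2 Proof of Lemma 2

Write $\tau=\tau_V$.

(i) We have $0\le H_t(z)\le\log(3+4|z|/t)$, which is integrable against ${\rm d}\tau(t)$. Also $H_t(z)=\log|4z/t|+o(1)$ at infinity, uniformly in $t\le a$. These facts give continuity, harmonicity and the behavior at infinity, and hence uniform continuity.

For real $0<t<v$, we have $-\partial_tH_t(v)=v^{1/2}/\{t(v-t)^{1/2}\}$. Also $\tau(t)=\pi^{-1}\int_0^tV'(u)\{u/(t-u)\}^{1/2}{\rm d}u$. Integration by parts and Fubini's theorem give
$$
\int_0^vH_t(v)\,{\rm d}\tau(t)=\frac1\pi\int_0^vV'(u)\sqrt{uv}\int_u^v\frac{{\rm d}t}{t\sqrt{(v-t)(t-u)}}\,{\rm d}u=V(v)-V(0),
$$
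because the inner integral equals $\pi/\sqrt{uv}$. Thus $G_a=V$ on $[0,a]$. For $v>a$, we get $V(v)-G_a(v)=\int_a^vH_t(v)\,{\rm d}\tau(t)>0$.

(ii) In the upper half of a small disc about $1$, $G_1$ is the real part of an analytic function with derivative
$$
\Phi(z)=\int_0^1\{z(z-t)\}^{-1/2}\,{\rm d}\tau(t).
$$
Near $t=1$ the measure ${\rm d}\tau$ has bounded density, and the integrand is at most $C|{\rm Re}\,z-t|^{-1/2}$ in modulus. The integrands are therefore uniformly integrable, and $\Phi(z)$ tends to the real number $\Phi(1)$ as $z\to1$. By continuity and symmetry under conjugation,
$$
G_1(z)=V(1)+\Phi(1)\,{\rm Re}(z-1)+o(|z-1|)
$$
in the whole disc. Since $G_1=V$ to the left of $1$, we have $\Phi(1)=V'(1)$.

(iii) Put $d_n=\max(d,\ell^{-1}\deg R)=d+o(1)$. The function
$$
\ell^{-1}\log|R(\ell z)|-G_a(z)-\{d_n-\tau(a)\}H_a(z)
$$
is subharmonic off $[0,a]$, bounded above at infinity, and at most $o(1)$ on $[0,a]$. By the maximum principle it is at most $o(1)$ everywhere. This bounds $R$. The bound on $R'$ follows from Cauchy's estimate on the unit circle about $\ell z$ and the uniform continuity of $G_a$ and $H_a$. $\square$

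### I.3 Proof of Lemma 3

We use the Remez inequality (Borwein and Erdélyi, 1995, Section 5.1) in the following form. If $S\in\mathcal P_d$ and $E\subset[0,1]$ has measure $|E|\ge1/2$, then
$$
\max_{[0,1]}|S|\le\exp\{Cd(1-|E|)^{1/2}\}\sup_E|S|,
$$
where $C$ is absolute.

Let $\sigma$ be the supremum over $E$ in the lemma, let $v_0$ attain $\|R\|_V$, and let $\Lambda$ be the largest slope of $V$. For fixed $k>0$, put
$$
S(v)=R(\ell v)\{1-(v-v_0)^2\}^{\lceil k\ell\rceil}.
$$
For $v\in E$,
$$
|S(v)|\le\sigma n^{V(v_0)+\Lambda|v-v_0|-k(v-v_0)^2}\le\sigma n^{V(v_0)+\Lambda^2/(4k)}.
$$
The Remez inequality, evaluated at $v_0$, gives $\|R\|_V\le\sigma n^{\Lambda^2/(4k)+o(1)}$. Letting $k\to\infty$ proves the first assertion.

For the second, assume $R\ne0$. The function $|R(y)|n^{-V(y/\ell)}$ has $O(\ell)$ strictly monotone pieces. Choose a level $\sigma$ such that the set of $y\in[0,\ell-\sqrt\ell]$ where the function exceeds $\sigma$ has length $\sqrt\ell$. Applying the first assertion to the rest of that interval gives $\sigma\ge n^{-o(1)}\|R\|_V$. The set has $O(\ell)$ components, so one of them has length at least $c\ell^{-1/2}\ge1/\ell$. $\square$

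### I.4 Proof of Lemma 4

Choose $u>1$ and $\delta>0$ with $\tau_V(u)+2\delta<\kappa$. For a partition $0=a_0<\cdots<a_k=u$, put $\Delta_j=\tau_V(a_j)-\tau_V(a_{j-1})$ and
$$
\bar G(z)=V(0)+\sum_{j=1}^k\Delta_jH_{a_j}(z).
$$
For $v\ge0$, $H_t(v)$ is nonincreasing in $t$. Hence $\bar G\le G_u=V$ on $[0,u]$. By dominated convergence, we may fix the partition so that $\bar G(u)\ge V(u)-(\delta/2)\log u$.

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, put $k_j=\lfloor\ell\Delta_j/2\rfloor$, and define
$$
R(\ell v)=n^{V(0)}(1-v)\,v^{\lfloor\delta\ell\rfloor}\prod_{j=1}^k\mathsf T_{k_j}(2v/a_j-1)^2 .
$$
This polynomial has the required signs, and its degree is at most $1+\{\delta+\tau_V(u)\}\ell\le r$.

We have $|\mathsf T_m(2z/a-1)|\le e^{mH_a(z)}$ on $\mathbb C$, which gives $\|R\|_V\le1$. With (A.2) it also gives
$$
[R]\le n^C(C/\ell)^{\lfloor\delta\ell\rfloor}\le n^{-1}.
$$
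For real $v\ge a$, the function $\mathsf T_m(2v/a-1)$ is nondecreasing and at least $e^{mH_a(v)}/2$. Therefore, for $v\ge u$,
$$
-R(\ell v)\ge c\,n^{\bar G(u)+\delta\log u}\ge n^{V(u)+(\delta/4)\log u}.\qquad\square
$$

### I.5 Proof of Lemma 5

Take $V=V_b$. Choose $a\in(0,1]$ with $\tau_V(a)\ge\kappa$, taking $a<1$ if $b<\beta$. Lemma 2(iii) with $d=\tau_V(a)$ gives
$$
|R(\ell z)|+|R'(\ell z)|\le n^{G_a(z)+o(1)\log(2+|z|)}.
$$
Since $G_a(0)=-b/2$, the bound on $[R]$ follows from (A.2).

Next, $G_a(v)-v\le V_b(v)-v\le-b/2$ for $v\ge0$. For $s$ near one,
$$
|p_s(y)-p_1(y)|\le C|s-1|(1+y)e^{|s-1|y}p_1(y).
$$
Rule (A.7) gives the bounds on $\gamma_s(|R|)$ and $(\gamma_s-\gamma)(R)$.

Finally, put $\varphi(v)=G_a(v)-\max\{(1+v)/2,v\}$. For $v<1$,
$$
\varphi(v)\le\max\{-(1+b)/2,\ -b-(1-v)/2\}<-b .
$$
For $v>1$, we have $\varphi(v)<V_b(v)-v=-b$, and this also holds at $v=1$ when $a<1$. The function $\varphi$ is continuous and decreases linearly at infinity. Its maximum over $|v-1|\ge\delta$ is therefore below $-b$, and so is its maximum over all $v\ge0$ when $b<\beta$. The remaining assertions follow from (A.4) and (A.7), applied on these sets. $\square$
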